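# Approximate Matrix Multiplication over Sliding Windows in Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the update time of approximate matrix multiplication (AMM) over sliding windows. Let $m$ be the total dimension of a column pair, $\varepsilon$ the error, and $[1,R]$ the range of the column norm products. The DS-COD algorithm of Yao, Chen and Chen uses $O(\frac m\varepsilon(\log R+1))$ words and $O((\frac m\varepsilon+\frac1{\varepsilon^3})(\log R+1))$ amortized time per column. The later AeroSketch removes the cubic term at the price of randomization and a factor $\log m$. We give a deterministic algorithm with the same space and *worst-case* update time $O(m/\varepsilon^{\beta})$ for every fixed $\beta>\omega-2$, where $\omega$ is the matrix multiplication exponent. This is $O(m/\varepsilon)$ with schoolbook multiplication and $O(m/\varepsilon^{0.251})$ with the recent bound $\omega\le 9/4$. The update time depends on neither $R$ nor the window size, and a query takes $O(m/\varepsilon)$ time. We also show that an exponent below $\omega-2$ would make approximate rectangular matrix multiplication polynomially faster than exact multiplication.

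## 1 Introduction

Many tasks in data analysis need the product $XY^\top$ of two matrices whose columns arrive in a stream. Approximate matrix multiplication (AMM) replaces this product by $AB^\top$, where $A$ and $B$ have few columns. In the sliding window model [11], only the last $N$ column pairs matter. They form matrices $X_W\in\mathbb R^{m_x\times N}$ and $Y_W\in\mathbb R^{m_y\times N}$, and the goal is
$$\|X_WY_W^\top-AB^\top\|_2\le\varepsilon\|X_W\|_F\|Y_W\|_F .$$

Write $m=m_x+m_y$ and $L=\log R+1$. The main theorem of Yao, Chen and Chen [1] achieves this guarantee in $O(mL/\varepsilon)$ words, which matches their lower bound up to the word size. Xian et al. [2] obtained the same bounds concurrently. The amortized update time is $O((m/\varepsilon+1/\varepsilon^3)L)$. The bound $O(mL/\varepsilon)$ stated in [1] is derived there under the assumption $m=\Omega(1/\varepsilon^2)$. Yin et al. [3] asked whether optimal space and optimal time can be achieved together, and gave a randomized algorithm with amortized time $O(\frac m\varepsilon L\log m)$.

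These algorithms insert each column into $L$ separate sketches. In each one they watch the top singular value of a residual matrix, one column at a time. The first feature costs a factor $L$. The second costs at least a matrix-vector product per column, and it stands in the way of fast matrix multiplication.

**Table 1.** Asymptotic costs for sequence-based windows. Space is in words.

| Method | Space | Update time | Type of bound |
|---|---|---|---|
| EH-COD [5] | $\frac m{\varepsilon^2}\log(\varepsilon NR)$ | $\frac m\varepsilon\log(\varepsilon NR)$ | deterministic, amortized |
| hDS-COD [1], ML-SO-COD [2] | $\frac m\varepsilon L$ | $(\frac m\varepsilon+\frac1{\varepsilon^3})L$ | deterministic, amortized |
| AeroSketch [3] | $\frac m\varepsilon L$ | $\frac m\varepsilon L\log m$ | randomized, amortized |
| This paper, schoolbook products | $\frac m\varepsilon L$ | $m/\varepsilon$ | deterministic, worst case |
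| This paper, fast products | $\frac m\varepsilon L$ | $m/\varepsilon^{0.251}$ | deterministic, worst case |

We remove both costs with a method that we call Pivoted Snapshots (PS). The exponent in Table 1 uses $\omega\le9/4$ [24, 25]. The earlier bound $\omega<2.372$ [26] gives $O(m/\varepsilon^{0.372})$. Our contributions are as follows.

- We give snapshot and shrinkage procedures that compute no singular values or vectors. They are exact and deterministic, and a batch of columns is processed in matrix multiplication time.
- We replace the $L$ parallel sketches by a list of blocks that needs at most one merge per batch. This yields worst-case bounds for sequence-based and time-based windows, without knowledge of $R$.
- We give a reduction as evidence that the exponent $\omega-2$ cannot be lowered when $m=\Theta(1/\varepsilon)$.

## 2 Related Work

**Streaming AMM.** Frequent Directions [6, 7] shrinks a sketch by an SVD and charges the error to the lost trace, which also makes its sketches mergeable. FD-AMM [8] applies it to stacked column pairs, while COD [9] shrinks the product directly. We use the stacking of [8] and the charging argument of [6, 7]. Huang [10] gave faster randomized streaming algorithms, together with time lower bounds that are conditional on the cost of matrix multiplication. Those bounds do not exclude the use of fast matrix multiplication on dense columns.

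**Sliding window methods.** Exponential histograms [11] keep blocks of geometrically increasing weight, and Wei et al. [13] applied them to matrix sketching. Timestamped snapshots are due to Lee and Ting [12], and Yin et al. [4] carried them over to matrices. Our structure stores snapshots inside histogram blocks. Its local merge rule resembles those of natural merge sorts [15]. Its precomputed suffix sketches follow a standard idea in sliding-window aggregation [14].

**AMM over sliding windows.** The problem was introduced in [5], and the closest works are [1, 2, 3]. The paper [1] also proposes a single-level heuristic, aDS-COD, to avoid both the factor $L$ in time and the need to know $R$. It proves no error bound for that variant. Our algorithm has both properties with a proof.

**Linear algebra tools.** Our potential function is inspired by the barrier method [16] and by determinant potentials in online row sampling [17]. The link between effective dimension and Nyström approximation is familiar from ridge leverage score sampling [18]. Our batched evaluation follows the pattern of recursive QR factorization [19].

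## 3 Preliminary

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\preceq$ for the positive semidefinite (PSD) order. The exponent of multiplying an $n\times n^\kappa$ matrix by an $n^\kappa\times n$ matrix is $\omega(\kappa)$, so $\omega=\omega(1)$. These exponents are the same over $\mathbb R$ and $\mathbb C$.

As in [1, 2, 3], we count exact arithmetic operations. A word holds a real number or an index. The operations $+,-,\times,/,\sqrt{\cdot}$ and comparisons have unit cost.

### 3.2 Problem Setup

At time $i$ the algorithm receives $(x_i,y_i)$, whose *weight* is $w_i=\|x_i\|\|y_i\|$. In the sequence-based model, $w_i\in[1,R]$. The window at time $t$ is $W=(t-N,t]$, restricted to positive times. A pair $(A,B)$ satisfying the inequality in Section 1 is an *$\varepsilon$-correlation sketch*. We assume $1<1/\varepsilon\le m$, which includes the range considered in [1].

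Define
$$z_i=\frac1{\sqrt2}\begin{bmatrix}\rho_ix_i\\ y_i/\rho_i\end{bmatrix}\in\mathbb R^m,\qquad \rho_i=\sqrt{\|y_i\|/\|x_i\|},$$
with $z_i=0$ if $w_i=0$. Then $\|z_i\|^2=w_i$. For a set of times $J$, put
$$w(J)=\sum_{i\in J}w_i,\qquad M(J)=\sum_{i\in J}z_iz_i^\top .$$
The upper right block of $2M(W)$ is $X_WY_W^\top$. So if $A$ and $B$ are the top $m_x$ and bottom $m_y$ rows of $\sqrt2F$, then
$$\|X_WY_W^\top-AB^\top\|\le2\|M(W)-FF^\top\|.\tag{1}$$
By Cauchy–Schwarz, $w(W)\le\|X_W\|_F\|Y_W\|_F$.

### 3.3 Matrix Primitives

Fix $\beta\in(\omega-2,1]$ and set
$$\ell=\lceil142/\varepsilon\rceil=O(m),\qquad T=m\ell^{1+\beta}.$$
We use two standard deterministic primitives, each with $O(m\ell)$ workspace.

- **(P1)** For $b=O(\ell)$, products of shape $(m\times b)(b\times b)$ and $(b\times m)(m\times b)$ take $O(mb^{1+\beta})$ time. This follows by cutting them into square products.
- **(P2)** The inverse and the characteristic polynomial of a positive definite matrix of order $p=O(\ell)$ take $O(T)$ time. Indeed, for every $\tau>\omega$ they take $O(p^\tau)$ operations [21] and $O(p^\tau\log p)$ operations [22], respectively.

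For $\beta=1$, schoolbook multiplication, Gaussian elimination and Householder tridiagonalization suffice.

An $m\times m$ matrix is *thin* if it is given as $UV^\top$, where $U$ and $V$ have $O(\ell)$ columns. A thin matrix can be applied to $O(\ell)$ vectors in $O(T)$ time.

Let $E\succeq0$ and $z^\top Ez>0$. To *pivot on $z$* means to output
$$u=Ez/\sqrt{z^\top Ez}$$
and replace $E$ by $E-uu^\top$. This is a Cholesky step. The new matrix is PSD by Cauchy–Schwarz, and its kernel contains $z$ and the old kernel.

The procedure $\mathrm{Pivot}(E,\Omega)$ pivots on the columns of $\Omega$ in turn and skips any column that is already in the current kernel. It returns the matrix $F$ of outputs. Thus $F$ has no more columns than $\Omega$, and
$$0\preceq E-FF^\top\preceq E,\qquad (E-FF^\top)\Omega=0.\tag{2}$$

## 4 Methods

A snapshot method keeps a residual matrix below a threshold $\theta$ by moving rank-one terms into a timestamped list. Earlier methods move exact or approximate top singular directions, so that every snapshot is large. Our snapshots may be small. We bound their number by a determinant potential instead. This freedom lets us pivot on the incoming column itself, and the resulting computation can be batched.

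### 4.1 Algorithm Description

**Algorithm 1: Dump$(z)$**, with threshold $\theta$ and residual $0\preceq E\prec\theta I$.

1. If $\|z\|^2>\theta/6$, output $z$ as a snapshot and stop.
2. If $z^\top(I-E/\theta)^{-1}z>3\|z\|^2$, pivot on $z$ and output the resulting vector as a snapshot.
3. Set $E\leftarrow E+zz^\top$.

Let $\Phi(E)=-\log_2\det(I-E/\theta)$. This potential is nonnegative and increasing in the PSD order.

**Lemma 1.** *Suppose Dump$(z)$ changes $E$ to $E'$ and outputs $d\in\{0,1\}$ snapshots. Let $u$ be the snapshot, or $0$ if there is none. Then*
$$0\preceq E'\prec\theta I,\qquad E'+uu^\top=E+zz^\top,\qquad d+\Phi(E')\le\Phi(E)+6\|z\|^2/\theta .$$

Each decision in Algorithm 1 depends on the earlier ones. Nevertheless, a whole batch can be processed in matrix multiplication time.

**Lemma 2.** *For a thin PSD matrix $E$, each of the following takes $O(T)$ time and $O(m\ell)$ space:*

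1. *$\mathrm{Pivot}(E,\Omega)$, where $\Omega$ has $O(\ell)$ columns;*
2. *computing a factorization $E=ZZ^\top$ with $\operatorname{rank}E$ columns;*
3. *running Dump on $O(\ell)$ given vectors in order, provided $E\prec\theta I$.*

We must also keep the rank of the residual small. The next procedure does this without an SVD. It reads the shrinkage level off two coefficients of a characteristic polynomial, and then uses Dump to choose the directions to keep.

**Algorithm 2: Shrink$(E)$**

1. Factor $E=ZZ^\top$ with $p=\operatorname{rank}E$ columns. If $p\le\ell$, return $Z$.
2. Compute $\det(\xi I+Z^\top Z)=\sum_{j=0}^pc_j\xi^{p-j}$ and set $\delta=c_{\ell+1}/c_\ell$.
3. Form the thin matrix $H=Z(Z^\top Z+\delta I)^{-1}Z^\top$ and factor it as $H=GG^\top$.
4. Run Dump on the columns of $G$, with threshold $1/2$ and a new residual that starts at $0$. Let $S$ be the matrix of snapshots.
5. Return $\mathrm{Pivot}(E-\delta H,S)$.

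**Lemma 3.** *For a thin PSD matrix $E$, Shrink$(E)$ takes $O(T)$ time and $O(m\ell)$ space. It returns a matrix $F$ with at most $24\ell$ columns such that $D=E-FF^\top$ satisfies*
$$D\succeq0,\qquad\|D\|\le\frac2\ell\operatorname{tr}D .$$

Lemmas 1–3 are proved in Appendices A–C.

A *sweep with threshold $\theta$* combines the two procedures. It starts with $E=0$ and receives timestamped vectors in nondecreasing order of timestamp, in batches of size $O(\ell)$. It runs Dump on each vector and gives any snapshot the timestamp of that vector. After each batch it sets $F\leftarrow\mathrm{Shrink}(E)$ and $E\leftarrow FF^\top$. To *close* the sweep at time $b$, we append the columns of $F$ to the snapshot list with timestamp $b$. The resulting list is the output of the sweep.

Shrinking only decreases $E$, so it preserves $E\prec\theta I$ and does not increase $\Phi$. By Lemma 1, inputs of total squared norm $v$ produce at most $6v/\theta$ snapshots. Closing adds at most $24\ell$ vectors.

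### 4.2 Hierarchical Pivoted Snapshots

If $N<4\ell$, we store the window. Otherwise we cut time into *batches* of length $\ell$ and *segments* of length
$$P=\ell\lfloor N/(4\ell)\rfloor\in[N/8,N/4].$$

Each segment has a *segment sketch* $C$ and a list of *blocks* $\mathcal B_1,\dots,\mathcal B_k$, ordered from oldest to newest. Both start empty. A block $\mathcal B$ is a time interval made of whole batches. We store its endpoints, its true weight $w(\mathcal B)$, and a list $\mathcal L_{\mathcal B}$ of vectors with timestamps in $\mathcal B$.

New blocks, called *leaves*, come from an open sweep with threshold $\nu/\ell$. In the sequence-based model we take $\nu=N$. Each batch triggers one *round*.

**Algorithm 3: one round of Hierarchical PS (hPS)**, for a batch with columns $Z$.

1. Set $C\leftarrow\mathrm{Shrink}(CC^\top+ZZ^\top)$.
2. Feed the batch to the open sweep. If this sweep has now received weight at least $\nu$, or the segment ends, close it at the last time of the batch. In that case append the resulting leaf and open a new sweep.
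3. Call an index $i\le k-2$ *eligible* if
$$w(\mathcal B_i)+w(\mathcal B_{i+1})\le4w(\mathcal B_{i+2}).\tag{3}$$
If there is one, take the smallest and replace $\mathcal B_i,\mathcal B_{i+1}$ by their union $\mathcal B$. Obtain $\mathcal L_{\mathcal B}$ by sweeping their concatenated lists as one batch, with threshold $w(\mathcal B)/\ell$, and closing at the last time of $\mathcal B$.
4. Compute the next unfinished *suffix sketch* of the previous segment, if any. For a finished segment with $k$ blocks, these are defined by letting $F_k$ be empty and
$$F_{i-1}=\mathrm{Shrink}\Big(F_iF_i^\top+\sum_{u\in\mathcal L_{\mathcal B_i}}uu^\top\Big),\qquad i=k,\dots,2 .$$

The work of a round is spread evenly over the $\ell$ updates that follow its batch. The new value of $C$ becomes visible when the last of these updates ends. Hence, at time $t$, the completed rounds cover all columns up to some time $t_0>t-2\ell$. We keep the last $2\ell$ vectors $z_i$ explicitly. A segment is discarded once it no longer meets the window.

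**Query algorithm.** Let $s=t-N$. If $s\ge0$, let $\mathcal B_i$ be the block that contains time $s+1$. Form $F$ by concatenating:

- the vectors of $\mathcal L_{\mathcal B_i}$ with timestamp greater than $s$;
- the suffix sketch $F_i$ of the same segment;
- the visible sketches $C$ of all later segments;
- the vectors $z_j$ with $t_0<j\le t$.

If $s<0$, concatenate all visible segment sketches and the vectors in the last item. Return $A$ and $B$ as in (1).

**Theorem 1.** *Fix $\beta\in(\omega-2,1]$. In the sequence-based model, at every time, hPS returns matrices $A,B$ with $O(1/\varepsilon)$ columns such that*
$$\|X_WY_W^\top-AB^\top\|\le\varepsilon\sum_{i\in W}\|x_i\|\|y_i\|\le\varepsilon\|X_W\|_F\|Y_W\|_F .$$
*The algorithm is deterministic, does not need to know $R$, and uses $O\big(\frac{m_x+m_y}{\varepsilon}(\log R+1)\big)$ words. In the worst case, an update takes*
$$O\Big(\frac{m_x+m_y}{\varepsilon^{\beta}}\Big)$$
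*time and a query takes $O\big(\frac{m_x+m_y}\varepsilon\big)$ time. For $\beta=1$, no fast matrix multiplication is needed.*

The error bound is proved in Appendix D and the complexity bounds in Appendix E.

The case $\beta=1$ already improves the bounds of [1, 2, 3]. For example, when $m=\Theta(1/\varepsilon)$, hDS-COD takes $O(m^3L)$ amortized time and AeroSketch takes $O(m^2L\log m)$. Our worst-case bound is $O(m^2)$ with schoolbook products and $O(m^{1.251})$ with fast products. Running hPS directly on $z_i=x_i$ gives the same bounds for covariance sketching over sliding windows, the problem of [4].

The exponent improves further in high dimension. Suppose $m\ge\varepsilon^{-\kappa}$ for a fixed integer $\kappa\ge2$. Cutting the long side into pieces of length $b^\kappa$ gives (P1) for every $\beta>\omega(\kappa)-\kappa-1$. Also (P2) holds because $\ell^3=O(m\ell)$. The proofs use only (P1), (P2) and $\beta>0$, so Theorem 1 holds for these $\beta$ too. The threshold $\omega(\kappa)-\kappa-1$ tends to $0$ as $\kappa\to\infty$ [23].

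### 4.3 Time-based Model

We use the formulation of [1]. A time step without an arrival is an update by a zero pair, so $w_i\in\{0\}\cup[1,R]$. The only change to hPS is to set $\nu=\ell$. The leaf threshold is then $1$, and leaves store their nonzero columns exactly.

**Corollary 1.** *In the time-based model, hPS has the error, output size, update time and query time of Theorem 1. It uses $O\big(\frac{m_x+m_y}\varepsilon\log(2+\varepsilon NR)\big)$ words.*

This keeps the space bound of [1] and removes the factor $\log(\varepsilon NR)$ from the update time. The proof is included in Appendices D and E.

## 5 Lower Bound

We do not prove an unconditional time lower bound. We show instead that a smaller exponent would separate approximate from exact matrix multiplication. The proof is in Appendix F.

**Theorem 2.** *Let $0\le\beta'<\omega-2$. Suppose some algorithm, on unit columns with $m_x=m_y=1/\varepsilon\le N$, performs $N$ updates and one query in total time $O(Nm/\varepsilon^{\beta'})$, and returns an $\varepsilon$-correlation sketch with $O(1/\varepsilon)$ columns.*

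*Then there are constants $\kappa>1$ and $\eta>0$ with the following property. For all large $n$, with $N=\lceil n^\kappa\rceil$, and all $X,Y\in\{\pm1\}^{n\times N}$, one can compute in time $O(n^{\omega(\kappa)-\eta})$ an explicit matrix $Q$ such that*
$$\|XY^\top-Q\|\le n^{-\eta}\sqrt{nN}.$$

For independent random signs, $\|XY^\top\|$ is typically of order $\sqrt{nN}$. The conclusion therefore gives polynomially small relative error in polynomially less time than the optimal exact algorithm. We know of no such algorithm. The reduction also applies to randomized algorithms, with the same success probability, and it places no restriction on space.

## 6 Conclusion

AMM over sliding windows can be solved deterministically, in the space of DS-COD, with worst-case update time $O(m/\varepsilon^\beta)$ for every $\beta>\omega-2$. The results concern exact arithmetic. We have not optimized constants, analyzed rounding errors or run experiments. It remains open to prove a matching lower bound from exact matrix multiplication, and to obtain update time proportional to the sparsity of the columns.

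## References

[1] Z. Yao, M. Chen, C. Chen. Optimal approximate matrix multiplication over sliding windows. arXiv:2502.18830, 2025.

[2] H. Xian, Q. Guo, J. Zhang, S. Wang. Optimal approximate matrix multiplication over sliding window. arXiv:2502.17940, 2025.

[3] H. Yin, D. Wen, J. Li, Z. Wei, X. Zhang, P. Zhao, Z.-H. Zhou. AeroSketch: Near-optimal time matrix sketch framework for persistent, sliding window, and distributed streams. *Proc. ACM Manag. Data* 4(1), 2026. arXiv:2601.02019.

[4] H. Yin, D. Wen, J. Li, Z. Wei, X. Zhang, Z. Huang, F. Li. Optimal matrix sketching over sliding windows. arXiv:2405.07792, 2024.

[5] Z. Yao, L. Li, M. Chen, X. Wei, C. Chen. Approximate matrix multiplication over sliding windows. KDD, 2024.

[6] E. Liberty. Simple and deterministic matrix sketching. KDD, 2013.

[7] M. Ghashami, E. Liberty, J. M. Phillips, D. P. Woodruff. Frequent Directions: Simple and deterministic matrix sketching. *SIAM J. Comput.* 45(5), 2016.

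[8] Q. Ye, L. Luo, Z. Zhang. Frequent direction algorithms for approximate matrix multiplication with applications in CCA. IJCAI, 2016.

[9] Y. Mroueh, E. Marcheret, V. Goel. Co-occurring directions sketching for approximate matrix multiply. AISTATS, 2017.

[10] Z. Huang. Near optimal frequent directions for sketching dense and sparse matrices. *JMLR* 20(56), 2019.

[11] M. Datar, A. Gionis, P. Indyk, R. Motwani. Maintaining stream statistics over sliding windows. *SIAM J. Comput.* 31(6), 2002.

[12] L.-K. Lee, H. F. Ting. A simpler and more efficient deterministic scheme for finding frequent items over sliding windows. PODS, 2006.

[13] Z. Wei, X. Liu, F. Li, S. Shang, X. Du, J.-R. Wen. Matrix sketching over sliding windows. SIGMOD, 2016.

[14] K. Tangwongsan, M. Hirzel, S. Schneider. Low-latency sliding-window aggregation in worst-case constant time. DEBS, 2017.

[15] S. Buss, A. Knop. Strategies for stable merge sorting. SODA, 2019.

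[16] J. Batson, D. A. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41(6), 2012.

[17] M. B. Cohen, C. Musco, J. Pachocki. Online row sampling. APPROX/RANDOM, 2016.

[18] C. Musco, C. Musco. Recursive sampling for the Nyström method. NeurIPS, 2017.

[19] E. Elmroth, F. G. Gustavson. Applying recursion to serial and parallel QR factorization leads to better performance. *IBM J. Res. Dev.* 44(4), 2000.

[20] J. N. Darroch. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* 35, 1964. See also S. M. Samuels, On the number of successes in independent trials, *Ann. Math. Statist.* 36, 1965.

[21] J. R. Bunch, J. E. Hopcroft. Triangular factorization and inversion by fast matrix multiplication. *Math. Comp.* 28, 1974.

[22] W. Keller-Gehrig. Fast algorithms for the characteristic polynomial. *Theoret. Comput. Sci.* 36, 1985.

[23] G. Lotti, F. Romani. On the asymptotic complexity of rectangular matrix multiplication. *Theoret. Comput. Sci.* 23, 1983.

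[24] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, October 2026.

[25] R. Pass. Matrix multiplication from polynomial packings: A constructive and elementary proof of $\omega\le9/4$. arXiv:2610.28627, 2026.

[26] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, R. Zhou. More asymmetry yields faster matrix multiplication. SODA, 2025.

## A Proof of Lemma 1

The identity $E'+uu^\top=E+zz^\top$ and the inequality $E'\succeq0$ hold by construction. Rescale so that $\theta=1$, and put $w=\|z\|^2$. If $w>1/6$, then $E'=E$ and $d=1<6w$, as required. Assume now that $w\le1/6$, and put
$$K=(I-E)^{-1},\qquad q=z^\top Kz,\qquad a=z^\top Ez\le w .$$

Suppose $q>3w$. Then $a>0$, since $a=0$ would imply $Ez=0$ and $q=w$. So the pivot is defined. Let $E_1=E-uu^\top$. The matrix determinant lemma and the identity $E+EKE=K-I$ give
$$\frac{\det(I-E_1)}{\det(I-E)}=1+u^\top Ku=\frac{z^\top(E+EKE)z}{a}=\frac{q-w}{a}>2.\tag{4}$$
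Thus $\Phi(E_1)<\Phi(E)-1$. Moreover $E_1z=0$, so $z^\top(I-E_1)^{-1}z=w$.

If instead $q\le3w$, put $E_1=E$. In both cases,
$$E_1\prec I,\qquad d+\Phi(E_1)\le\Phi(E),\qquad q_1:=z^\top(I-E_1)^{-1}z\le3w\le\tfrac12 .$$
Since $q_1<1$, we have $E'=E_1+zz^\top\prec I$. The determinant lemma now gives
$$\Phi(E')-\Phi(E_1)=-\log_2(1-q_1)\le2q_1\le6w,$$
where the first inequality follows from convexity on $[0,1/2]$. ∎

## B Proof of Lemma 2

**A batching scheme.** Consider a process with a constant number of $m\times m$ state matrices $\Gamma$ and given vectors $z_1,\dots,z_n$, where $n=O(\ell)$. Step $i$ reads $z_i$ and the current products $\Gamma z_i$. It then does $O(m)$ work, possibly with branching, and adds $O(1)$ factored rank-one terms to each $\Gamma$. We claim that all steps take $O(T)$ time in total, once the initial products $\Gamma z_i$ are known.

We process an index interval of length $b$ recursively. On entry, we hold $\Gamma z_i$ for every index $i$ in the interval, where $\Gamma$ is the state just before the interval's first step. If $b=1$, we perform the step and record its rank-one terms. Otherwise we do the following.

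1. Process the first half. This adds to each $\Gamma$ a matrix $UV^\top$ whose factors have $O(b)$ columns.
2. Add $U(V^\top Z_2)$ to the stored products of the second half, where $Z_2$ is the matrix of its vectors.
3. Process the second half, for which the entry condition now holds.

By (P1), the running time satisfies
$$\tau(b)\le\tau(\lceil b/2\rceil)+\tau(\lfloor b/2\rfloor)+O(mb^{1+\beta}),\qquad\tau(1)=O(m).$$
Since $\beta>0$, this gives $\tau(n)=O(T)$. Only $O(n)$ vectors are stored.

**Part 1.** Pivot is such a process, with the single state matrix $E$. The initial products take $O(T)$ time because $E$ is thin.

**Part 2.** Write $E=UV^\top$ and take $Z=\mathrm{Pivot}(E,U)$. Let $\Delta=E-ZZ^\top$. Since $0\preceq\Delta\preceq E$, the range of $\Delta$ lies in that of $E$, and hence in that of $U$. Since also $\Delta U=0$, we get $\Delta^2=0$ and so $\Delta=0$. Each pivot enlarges the kernel, so $Z$ has at most $\operatorname{rank}E$ columns. As $ZZ^\top=E$, it has exactly that many.

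**Part 3.** Rescale so that $\theta=1$, and use the two state matrices $E$ and $K=(I-E)^{-1}$. The tests, the snapshot and the changes to $E$ can be computed from $z$, $Ez$ and $Kz$ in $O(m)$ time. It remains to check the changes to $K$. We use $w,q,a$ from Appendix A.

If Dump stops at step 1, then $K$ does not change. If it adds $zz^\top$ without a pivot, the Sherman–Morrison formula gives
$$K'=K+\frac{(Kz)(Kz)^\top}{1-q}.$$
If it pivots, then $Ku=(Kz-z)/\sqrt a$, because $KE=K-I$. Apply Sherman–Morrison twice, using (4) and $(I-E_1)^{-1}z=z$:
$$K'=K-\frac{(Kz-z)(Kz-z)^\top}{q-w}+\frac{zz^\top}{1-w}.$$
So Dump is a process of the required form.

For the initial products, factor $E=FF^\top$ by Part 2. Then $K=I+F(I-F^\top F)^{-1}F^\top$, which can be applied to all the vectors in $O(T)$ time by (P1) and (P2). ∎

## C Proof of Lemma 3

If $p\le\ell$, then $D=0$. Assume $p>\ell$, and let $\lambda_1,\dots,\lambda_p$ be the positive eigenvalues of $E$. The coefficient $c_j$ is their $j$-th elementary symmetric polynomial, so $\delta>0$. Also $H=E(E+\delta I)^{-1}$, and its nonzero eigenvalues are $\pi_i=\lambda_i/(\lambda_i+\delta)\in(0,1)$.

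**Step 1: $\ell\le\operatorname{tr}H\le\ell+1$.** This is an instance of the classical relation between the mean and the mode of a sum of independent Bernoulli variables [20]. We include a proof.

Take independent Bernoulli variables with means $\pi_i$. Let $f$ be the probability mass function of their sum, and $f_i$ that of the sum without the $i$-th variable. Since $f(j)$ is proportional to $c_j\delta^{-j}$, the choice of $\delta$ gives $f(\ell)=f(\ell+1)=:h>0$. Conditioning on the $i$-th variable gives
$$h=\pi_if_i(\ell-1)+(1-\pi_i)f_i(\ell)=\pi_if_i(\ell)+(1-\pi_i)f_i(\ell+1).$$
If $f_i(\ell)<h$, then both $f_i(\ell-1)$ and $f_i(\ell+1)$ exceed $h$. This contradicts $f_i(\ell)^2\ge f_i(\ell-1)f_i(\ell+1)$, which follows from Newton's inequalities. Hence $f_i(\ell)\ge h$ for all $i$.

Count successes on the event that the sum is $\ell+1$, and failures on the event that it is $\ell$:
$$(\ell+1)h=\sum_i\pi_if_i(\ell)\ge h\operatorname{tr}H,\qquad(p-\ell)h=\sum_i(1-\pi_i)f_i(\ell)\ge h(p-\operatorname{tr}H).$$
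These are the two claimed inequalities.

**Step 2: size and cost.** The columns of $G$ have total squared norm $\operatorname{tr}H$. By Lemma 1 with $\theta=1/2$, the matrix $S$ has at most $12\operatorname{tr}H\le24\ell$ columns, and
$$0\preceq H-SS^\top\prec\tfrac12I.\tag{5}$$
The matrix $E-\delta H=E^2(E+\delta I)^{-1}$ is thin and PSD. So the last line of Algorithm 2 is valid, and $F$ has at most $24\ell$ columns. The time and space bounds follow from Lemma 2, (P1) and (P2).

**Step 3: error.** Put $\Delta=E-\delta H-FF^\top$. By (2), $0\preceq\Delta\preceq E$ and $\Delta S=0$. Inversion reverses the order on positive definite matrices, so
$$\Delta(\Delta+\delta I)^{-1}=I-\delta(\Delta+\delta I)^{-1}\preceq I-\delta(E+\delta I)^{-1}=H .$$
Let $v$ be a unit eigenvector of $\Delta$ with eigenvalue $\mu>0$. Then $S^\top v=0$, and (5) gives
$$\frac{\mu}{\mu+\delta}\le v^\top Hv<\frac12 .$$
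Hence $\|\Delta\|\le\delta$. The matrix $D=\delta H+\Delta$ is therefore PSD, with $\|D\|\le2\delta$ and $\operatorname{tr}D\ge\delta\operatorname{tr}H\ge\delta\ell$. ∎

## D Proof of the Error Bound in Theorem 1 and Corollary 1

**The query is well defined.** Let $s=t-N\ge0$, and suppose $s+1$ lies in segment $g$, which is the interval $((g-1)P,gP]$. Since $P\le N/4$ and $N\ge4\ell$,
$$(g+1)P\le s+2P\le t-N/2\le t-2\ell<t_0 .$$
So all rounds of segments $g$ and $g+1$ are complete. Segment $g$ has at most $P/\ell$ blocks, and segment $g+1$ has $P/\ell$ rounds. Hence the blocks of segment $g$ are final and all its suffix sketches are ready.

**The error of one sweep.** For a list $\mathcal L$ of timestamped vectors, let $w(\mathcal L)$ be the sum of their squared norms. For an integer $r$, let $M_r(\mathcal L)$ be the sum of $uu^\top$ over its vectors $u$ with timestamp greater than $r$.

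Consider a sweep with threshold $\theta$ whose input list $\mathcal I$ has timestamps in $(a,b]$. Suppose it is closed at $b$ with output $\mathcal O$. We claim that
$$\|M_r(\mathcal I)-M_r(\mathcal O)\|\le\frac2\ell\big(w(\mathcal I)-w(\mathcal O)\big)+\theta\cdot\mathbf 1\{r+1\in(a,b]\}.\tag{6}$$

Let $D_1,D_2,\dots$ be the matrices removed by Shrink. By Lemma 1, $\sum_j\operatorname{tr}D_j=w(\mathcal I)-w(\mathcal O)$. In particular, this difference is nonnegative. If $r\ge b$, the left side of (6) is zero.

Otherwise, let $E^{(r)}$ be the residual just before the first input with timestamp greater than $r$. If there is no such input, take the residual just before closing. The outputs after this moment are exactly those with timestamp greater than $r$. Summing the identity in Lemma 1 from this moment on gives
$$M_r(\mathcal I)-M_r(\mathcal O)=\sum_{\text{later }j}D_j-E^{(r)}.$$
We have $\|E^{(r)}\|<\theta$, and $E^{(r)}=0$ if $r<a$. Lemma 3 now gives (6).

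**The error of one block.** A block $\mathcal B$ is the root of a binary merge tree. Each node $\mathcal B'$ of this tree was produced by a sweep, whose threshold we call $\theta(\mathcal B')$. Define
$$\mathrm{err}_r(\mathcal B)=\|M(\mathcal B\cap(r,\infty))-M_r(\mathcal L_{\mathcal B})\|.$$
Add (6) over the tree. The weight differences telescope, so
$$\mathrm{err}_r(\mathcal B)\le\frac2\ell\big(w(\mathcal B)-w(\mathcal L_{\mathcal B})\big)+\sum_{\text{nodes }\mathcal B'\ni r+1}\theta(\mathcal B').\tag{7}$$
The nodes in the sum, if any, form a path from a leaf to the root. We now show that weights grow geometrically along such a path, although individual merges may be very unbalanced.

**Lemma 4.** *If $\mathcal B^0\subset\mathcal B^1\subset\mathcal B^2\subset\mathcal B^3$ are consecutive nodes on a path, then $w(\mathcal B^3)\ge\frac54w(\mathcal B^0)$.*

*Proof.* At least two of the three merges extend the block on the same side. Consider the first two on that side. Suppose the first joins $\mathcal B_i$ and $\mathcal B_{i+1}$, indexed as in the list at that moment. Recall that blocks are never split.

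If the extension is on the newer side, then $\mathcal B^0\subseteq\mathcal B_i$. The second extension absorbs a block containing $\mathcal B_{i+2}$. By (3), $w(\mathcal B_{i+2})\ge w(\mathcal B^0)/4$.

If the extension is on the older side, then $\mathcal B^0\subseteq\mathcal B_{i+1}$. A second extension on this side is possible only if $i\ge2$, and it absorbs a block containing $\mathcal B_{i-1}$. The index $i-1$ was not eligible, because $i$ was the smallest eligible index. Therefore
$$w(\mathcal B_{i-1})+w(\mathcal B_i)>4w(\mathcal B_{i+1})\ge4w(\mathcal B^0).$$

In both cases $w(\mathcal B^3\setminus\mathcal B^0)\ge w(\mathcal B^0)/4$. ∎

Consequently, the weights on a path with root $\mathcal B$ sum to at most $3w(\mathcal B)\sum_{j\ge0}(4/5)^j=15w(\mathcal B)$.

**The boundary block.** Let $\mathcal B$ be the block that contains $s+1$. We show that
$$\mathrm{err}_s(\mathcal B)\le69\,w(W)/\ell.\tag{8}$$
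First take the sequence-based model, where $\nu=N\le w(W)$.

Suppose $\mathcal B$ was made by a merge. By (3), its weight is at most four times the weight of a later interval, which lies in $W$. So $w(\mathcal B)\le4w(W)$. Now (7) and the path bound give
$$\mathrm{err}_s(\mathcal B)\le\frac{2w(\mathcal B)+15w(\mathcal B)+\nu}{\ell}\le\frac{69\,w(W)}\ell .$$

Suppose $\mathcal B$ is a leaf. The weight lost to shrinking is at most the total weight added to the residual. The batches before the last one have total weight less than $\nu$. The last batch adds at most $\ell$ vectors to the residual, each of weight at most $\nu/(6\ell)$. So the loss is at most $7\nu/6$, and (7) gives $\mathrm{err}_s(\mathcal B)\le\frac{10}3\nu/\ell$. This implies (8).

In the time-based model, the leaf threshold is $1$ and every nonzero input has weight at least $1$. Every such input stops at step 1 of Dump, so leaf sweeps have zero residual and make no error. Thus a leaf has $\mathrm{err}_s=0$, and a merged block has $\mathrm{err}_s\le17w(\mathcal B)/\ell\le68w(W)/\ell$. Again (8) holds.

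**The rest of the window.** Call a matrix $F$ *good for* a set of times $J$ if
$$\|M(J)-FF^\top\|\le\frac2\ell\big(w(J)-\|F\|_F^2\big).$$
The matrix of the vectors $z_i$, $i\in J$, is good for $J$. The vectors of $\mathcal L_{\mathcal B'}$ are good for $\mathcal B'$, by (7) with $r=-1$. Concatenating good matrices for disjoint sets gives a good matrix for their union. By Lemma 3, replacing $F$ by $\mathrm{Shrink}(FF^\top)$ preserves goodness.

It follows that the last three items of the query together are good for the part of $W$ after $\mathcal B$. Their error is at most $2w(W)/\ell$. When $s<0$, the same argument covers the whole window. With (8), in all cases,
$$\|M(W)-FF^\top\|\le71\,w(W)/\ell .$$
By (1), the error in the product is at most $142\,w(W)/\ell\le\varepsilon\,w(W)$. ∎

## E Complexity Analysis of Algorithm 3

**Size of a block.** Before its last batch, a leaf sweep has received weight less than $\nu$, so it has produced at most $6\ell$ snapshots. The last batch adds at most $\ell$, and closing adds at most $24\ell$.

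Sweeps never increase weight. So the sweep that creates a merged block $\mathcal B$ has input weight at most $w(\mathcal B)$, and it outputs at most $6\ell+24\ell$ vectors. Thus every block stores at most $31\ell$ vectors.

**Number of blocks.** Let $v$ be the weight processed so far in a segment. We claim that after every round its number of blocks satisfies
$$k\le3+2\log_2\max\{1,v/\nu\}.\tag{9}$$
A round appends at most one leaf. If it also merges, then $k$ does not increase, and (9) holds by induction.

If it does not merge, then no index is eligible. For every $j\ge3$, one of $\mathcal B_{j-1},\mathcal B_{j-2}$ then has more than twice the weight of $\mathcal B_j$. We may assume $k\ge2$. Only the last leaf of a segment can have weight below $\nu$, so $w(\mathcal B_{k-1})\ge\nu$. Starting from $\mathcal B_{k-1}$, we can move to a block of more than double weight at least $\lfloor(k-2)/2\rfloor$ times. Hence $v\ge2^{\lfloor(k-2)/2\rfloor}\nu$, which gives (9).

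**Space.** Since $P\ge N/8$, at most nine segments meet the window. A block and its suffix sketch take $O(m\ell)$ words. The segment sketches, the open sweep, the last $2\ell$ vectors and the workspace take $O(m\ell)$ words in total. Finally, $v\le NR$.

With $\nu=N$, inequality (9) gives $O(m\ell(\log R+1))$ words. With $\nu=\ell$, it gives $O(m\ell\log(2+NR/\ell))$ words. The algorithm itself never uses $R$.

**Update time.** A round performs a constant number of batched Dump and Shrink calls, each on $O(\ell)$ vectors. By Lemmas 2 and 3, these take $O(T)$ time.

The smallest eligible index is found in constant time as follows. Keep the blocks in a doubly linked list, and keep the eligible triples of consecutive blocks in a second list in time order. Appending a leaf creates at most one triple, which belongs at the back. A merge at the smallest eligible index $i$ destroys the triples starting at $i-2,\dots,i+1$. Of these, only the triples at $i$ and $i+1$ can be in the second list, and they are at its front. The merge creates at most three triples, all older than the remaining entries. We test them and insert the eligible ones at the front.

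Blocks and suffix sketches occupy records of a fixed size, so an expired segment is spliced onto a free list in constant time. The pointer to the block containing $t-N+1$ advances by at most one block per update.

Every round therefore takes at most $cT$ operations, for a constant $c$ that depends only on $\beta$. An update computes $z_t$ in $O(m)$ time and performs at most $\lceil cT/\ell\rceil$ operations of the pending round. Its worst-case cost is $O(m\ell^\beta)=O(m/\varepsilon^\beta)$.

**Query time.** A query copies and rescales part of one block, one suffix sketch, at most nine segment sketches, and fewer than $2\ell$ further vectors. This gives $O(\ell)$ columns and takes $O(m\ell)$ time. Together with Appendix D, this proves Theorem 1 and Corollary 1. ∎

## F Proof of Theorem 2

The hypothesis implies $\omega>2$ and $\beta'<1$. Set
$$\gamma=\frac{\omega-2-\beta'}{10},\qquad\kappa=1+4\gamma,\qquad\eta=\frac{\gamma(\omega-2)}2<\gamma,\qquad\frac1\varepsilon=\lceil n^{1+3\gamma}\rceil\le N .$$
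Divide the columns of $X$ and $Y$ by $\sqrt n$ and pad them with zeros to dimension $1/\varepsilon$. Feed these $N$ pairs of unit columns to the assumed algorithm with window size $N$, and query it once. Let $A'$ and $B'$ be the first $n$ rows of its two output matrices. Return $Q=nA'B'^\top$.

**Error.** The correlation guarantee and $N\le2n^\kappa$ give
$$\|XY^\top-Q\|\le\varepsilon nN\le\sqrt2\,n^{-\gamma}\sqrt{nN}.$$
For large $n$, this is at most $n^{-\eta}\sqrt{nN}$.

**Time.** The updates and the query take time $O(n^e)$, where
$$e=1+4\gamma+(1+3\gamma)(1+\beta')\le2+\beta'+10\gamma=\omega\le\omega(1+3\gamma).$$
The product $A'B'^\top$ has inner dimension $O(n^{1+3\gamma})$, so it takes $O(n^{\omega(1+3\gamma)+\eta})$ time.

The function $\omega(\cdot)$ is convex [23], and $\omega(0)=2$. Its secant slopes on $[1,\infty)$ are therefore at least $\omega-2$. Hence
$$\omega(1+3\gamma)\le\omega(\kappa)-\gamma(\omega-2)=\omega(\kappa)-2\eta .$$
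The total time is $O(n^{\omega(\kappa)-\eta})$. ∎
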